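# A Product Law for Asynchronous Accelerated SGD: Almost Tight Rates for Block-Smooth Finite Sums on Every Oracle Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction, coordinate sampling and Nesterov's method each speed up stochastic gradient descent (SGD). Meng et al. asked how well they combine with one another and with asynchronous parallelism. We determine what the best combination can achieve for a strongly convex average of $n$ convex functions that are smooth in each of $m$ coordinate blocks. A query returns one block of one gradient, all workers can access all data, and the schedule is any dependency graph $G$ that does not react to the queries.

The dimension-free minimax rate is governed by one parameter of $G$. For condition number $\kappa\ge n$, it is the length of the longest chain in which every $l$ steps enclose at least $\min\{n,l^2\}\cdot\min\{m,l^2\}$ queries. An algorithm that does not know $G$ matches our lower bound up to a factor $(nm)^{o(1)}\log|G|$ in the exponent. The lower bound covers all randomized algorithms. It requires block condition number at least $4$ and very large dimension.

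Up to these factors, sampling both data and coordinates on one machine is no better than the better of the two alone. On a cluster with latency $1\le\tau\le\min\{n,m\}$, it lowers the cost of latency from $\tau\sqrt\kappa$ to $\tau^{3/4}\sqrt\kappa$, and the exponent $3/4$ is optimal.

## 1 Introduction

Many learning tasks reduce to the problem

$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

with the variables divided into $m$ blocks. Throughout, each $f_i$ is convex and $L_{max}$-smooth in each block, $F$ is $\mu$-strongly convex, and $\kappa=mL_{max}/\mu$. The partial gradients $\nabla_jf_i(x)$ form an $n\times m$ table. Three techniques reduce the number of entries that must be read.

(1) *Variance reduction (VR)* reads a few rows at most steps [Johnson and Zhang, 2013].

(2) *Stochastic coordinate sampling (SC)* reads a few columns [Nesterov, 2012].

(3) *Nesterov's acceleration (NA)* reduces the number of steps [Nesterov, 2004].

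The reading can also be shared among asynchronous workers. Meng et al. [2016] put all four ideas into one algorithm, AASGD, and derived a linear rate and a square root speedup under sparsity conditions. Their underlying question was whether the techniques are complementary. To decide this, one must know the best rate of any algorithm on a given asynchronous system. This paper finds that rate, up to subpolynomial factors.

First, we define the *product depth* $\Lambda(G)$ of a dependency graph $G$. When $\kappa\ge n$, it is the length of the longest chain of queries in which every $l$ steps enclose at least

$$\min\{n,l^2\}\cdot\min\{m,l^2\}$$

queries. The reason for the product is that an $l^2\times l^2$ corner of the table can do the work of $l$ accelerated steps. We give an algorithm that does not know $G$ and has relative error at most $3\exp(-\Lambda(G)/(\Gamma\sqrt\kappa))$, where $\Gamma=(nm)^{o(1)}$.

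Second, we prove a lower bound for $L_{max}\ge4\mu$ and sufficiently large dimension. Every randomized algorithm, even one designed for $G$, has worst-case relative error at least $\frac1{64}\exp(-O(\log(2nm)\log(2|G|))\,\Lambda(G)/\sqrt\kappa)$.

Third, we evaluate $\Lambda$ on concrete systems. Under the same conditions and up to the same factors, one digit of accuracy has the following cost.

| System | Optimal cost |
|---|---|
| One machine | $W\asymp nm+\min\{m\sqrt{n\kappa},\,n\sqrt{m\kappa}\}$ queries |
| Master and workers, delay $\tau$ | $W+\tau\sqrt\kappa$ queries |
| $P$ workers, latency $1\le\tau\le\min\{n,m\}^2$ | time $W/P+\tau^{3/4}\sqrt\kappa$ |

Thus complementarity depends on the system. On one machine, accelerated VR or accelerated SC alone is already optimal. On a cluster, using both can be polynomially faster than using either.

Section 2 describes the model and earlier work. Section 3 presents the algorithm, Section 4 proves the bounds, and Section 5 concludes.

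## 2 Backgrounds

### 2.1 Asynchronous Systems as Oracle Graphs

We use the graph model of Woodworth et al. [2018] with a partial gradient oracle. An *oracle graph* $G$ is a finite nonempty set of nodes with a strict partial order $\prec$. Node $q$ chooses a query $(i,j,x)$ and receives $f_i(x)$ and $\nabla_jf_i(x)$. Its choice may depend on shared randomness and on the queries and answers of its ancestors $q'\prec q$. The output may depend on all answers. Other computation is free, and message sizes are not limited.

There are two main examples.

- The *delay graph* has nodes $1,\dots,T$, with $q\prec q'$ when $q'-q>\tau$. It is the worst case of the bounded delay model of [Meng et al., 2016].
- The *cluster graph* has a node $(p,t)$ for each worker $p\le P$ and time $t\le T$. Here $(p,t)\prec(p',t')$ when $t'-t>\tau$, or when $p=p'$ and $t<t'$. A worker sees its own answers at once and those of other workers after latency $\tau$.

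Unequal speeds, failures, irregular delays and arbitrary networks give other oracle graphs.

### 2.2 Existing Convergence Analysis

Katyusha [Allen-Zhu, 2017] uses $O(nm+m\sqrt{n\kappa})$ partial gradients per digit, and its rate is optimal for an oracle that returns whole rows [Woodworth and Srebro, 2016]. Accelerated coordinate descent uses $O(n\sqrt{m\kappa})$ [Nesterov, 2012; Lee and Sidford, 2013]. Upper bounds for methods that sample both rows and columns appear in [Zhao et al., 2014; Meng et al., 2016; Shen et al., 2017].

Parallel and asynchronous accelerated coordinate methods have been analyzed with speedups that depend on the coupling between blocks [Fercoq and Richtárik, 2015; Cole and Tao, 2018; Hannah et al., 2019]. For exact gradients with fixed delay, the optimal order is $\tau\sqrt\kappa$ [Arjevani et al., 2020; Gürbüzbalaban et al., 2026]. Attia et al. [2024] treat arbitrary delays for stochastic gradients of bounded variance. Woodworth et al. [2018] give lower bounds in terms of the depth and size of a graph and note that these can be loose. Woodworth et al. [2021] treat intermittent communication with a stochastic gradient oracle. We know of no earlier characterization for the oracle $\nabla_jf_i$ on general graphs.

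Our proofs borrow several tools.

- Solving a corrected subsampled problem follows [Shamir et al., 2014; Lee et al., 2015]. We analyze it by stability [Shalev-Shwartz et al., 2010].
- The accelerated loop is in the style of [Monteiro and Svaiter, 2013].
- Recursion on sampled subproblems goes back to [Clarkson, 1995; Spielman and Teng, 2014].
- Random task selection comes from [Martel et al., 1992].
- The lower bound uses the chain of [Nesterov, 2004] and the random rotations of [Woodworth and Srebro, 2016].

The additional ingredients are a proximal step on a few random blocks, which makes a small data sample sufficient, and a hard instance on a tree that branches over both indices at all scales.

## 3 Nested Asynchronous Accelerated SGD

Put

$$\nu=\sqrt{\min\{\kappa,\max\{n,m\}\}},\qquad \xi=\ln(16nm).$$

Since $\mu\le L_{max}$, we have $m\le\nu^2\le\kappa$. The algorithm uses

$$\rho=\lceil e^{\sqrt{\xi\ln\xi}}\rceil,\qquad K=\lfloor\log_\rho\nu\rfloor,\qquad s_k=\rho^{2k},\qquad r=\lceil\log_2(72\nu^6)\rceil.$$

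An objective has *parameters* $(p,\beta,\sigma)$ if it has $p$ blocks, is an average of convex terms that are $\beta$-smooth in each block, and is $\sigma$-strongly convex. Thus $F$ has parameters $(m,L_{max},\mu)$. We write $U_j$ for the embedding of block $j$. All samples are independent and uniform, with replacement.

---

**Algorithm 1** Nested AASGD

**Require:** $\tilde x_0$, $L_{max}$, $\mu$.

**for** $S=1,2,\dots$ **do** $\tilde x_S=\mathrm{NA}(F,\tilde x_{S-1},K)$.

**Procedure** $\mathrm{NA}(\Psi,x,k)$, where $\Psi$ has parameters $(p,\beta,\sigma)$.

Set $\gamma=s_k/(88p\beta)$, $N=\lceil19\sqrt{p\beta/(\sigma s_k)}\rceil$ and $y_0=z_0=x$. For $t=1,\dots,N$:

- (A1) Set $v=\frac{t-1}{t+1}y_{t-1}+\frac2{t+1}z_{t-1}$.
- (A2) Sample blocks $j_1,\dots,j_{s_k}$ of $\Psi$. For $u=(u_1,\dots,u_{s_k})$ put $Uu=\sum_aU_{j_a}u_a$. Let $\Theta$ be the average of $\theta_i(u)=\psi_i(v+Uu)+\frac\beta2\|u\|^2$ over the terms $\psi_i$ of $\Psi$.
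- (A3) Starting from $u=0$, repeat $u\leftarrow\mathrm{VR}(\Theta,u,k)$ $r$ times. Set $y_t=v+Uu$.
- (A4) Compute $\nabla\Psi(y_t)$ and set $z_t=z_{t-1}-\gamma t\nabla\Psi(y_t)$.

Return $y_N$.

**Procedure** $\mathrm{VR}(\Theta,w,k)$, with $\beta$ as in the calling procedure.

- (V1) Compute $\nabla\theta_i(w)$ for all terms of $\Theta$.
- (V2) Sample $144s_k$ terms. Let $\tilde\Theta$ be the average over the sample of $\phi_i(u)=\theta_i(u)+\langle\nabla\Theta(w)-\nabla\theta_i(w),u\rangle$. It has parameters $(s_k,2\beta,\beta)$.
- (V3) Starting from $u=w$, repeat $r$ times: $u\leftarrow\mathrm{NA}(\tilde\Theta,u,k-1)$ if $k\ge1$, or $u\leftarrow u-\nabla\tilde\Theta(u)/(2\beta)$ if $k=0$.

Return $u$.

---

Steps (A1) and (A4) implement NA, step (A2) implements SC, and steps (V1) and (V2) implement VR.

Every term in the recursion is some $f_i$ composed with an affine map, plus a known quadratic. The map is common to all terms of an objective and sends each block into one original block. Hence, for an objective with $b$ terms and $p$ blocks, the gradients of all terms at one point require at most $\min\{n,b\}\min\{m,p\}$ queries. These queries can be made in parallel, and we call them a *job*.

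Define

$$\varphi(l)=\begin{cases}\min\{n,l^2\}\min\{m,l^2\},&l<\nu,\\ nm,&l\ge\nu.\end{cases}\tag{2}$$

A job issued directly by a procedure with index $k$ has at most $144\varphi(\rho^{k+1})$ queries. For $k=K$ this holds because $\rho^{K+1}>\nu$. We pad the job with repeated queries to exactly this many *tasks*, and call $\rho^{k+1}$ its *span*.

All samples come from a shared seed. The algorithm is therefore a sequence of jobs of fixed sizes, each determined by the seed and the answers to earlier jobs. It runs on any graph as follows.

**Worker:** At node $q$, find the first job that the ancestors of $q$ have not completed. If it has $b$ tasks, execute task number $\lceil b\omega_q\rceil$. The *tickets* $\omega_q$ are independent and uniform on $(0,1]$, and independent of the seed.

**Master:** Output the last $\tilde x_S$ whose jobs have all been completed.

No worker waits, and no knowledge of the delays is used. In a master–worker system, the master stores the state of the recursion and posts the current job.

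## 4 Convergence Analysis

We make the following assumptions.

**Assumption 1 (Block smoothness):** Each $f_i$ is differentiable, and $\|\nabla_jf_i(x+U_jh)-\nabla_jf_i(x)\|\le L_{max}\|h\|$ for all $x,j,h$.

**Assumption 2 (Convexity):** Each $f_i$ is convex, and $F$ is $\mu$-strongly convex.

**Assumption 3 (Oblivious schedule):** The graph $G$ does not depend on the queries or on the algorithm's randomness.

For independent random delays, the results apply conditionally on the delays. We assume no sparsity.

Write $\Delta_\Psi(x)=\Psi(x)-\min\Psi$. The first theorem concerns the iterates of Algorithm 1, which do not depend on $G$.

**Theorem 4.1** *Under Assumptions 1–2, $\mathbb E\Delta_F(\tilde x_S)\le2^{-S}\Delta_F(\tilde x_0)$.*

**Proof:** We begin with two facts about a convex function $\Psi$ that is $\beta$-smooth in each block. Let $B(y,x)=\Psi(y)-\Psi(x)-\langle\nabla\Psi(x),y-x\rangle$. Suppose $h=h_1+\dots+h_s$, with each $h_a$ supported on one block. Then for every block $j$,

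$$B(x+h,x)\le\frac{s\beta}2\sum_a\|h_a\|^2,\qquad\|\nabla_j\Psi(x+h)-\nabla_j\Psi(x)\|^2\le s\beta^2\sum_a\|h_a\|^2.\tag{3}$$

The first inequality follows from $B(x+h,x)\le\frac1s\sum_aB(x+sh_a,x)$. For the second, one block gradient step on the nonnegative function $B(\cdot,x)$ shows that $\|\nabla_j\Psi(y)-\nabla_j\Psi(x)\|^2\le2\beta B(y,x)$.

We prove by induction that every call of VR or NA halves the gap of its objective in expectation. Fix $k$ and put $s=s_k\le\nu^2$. By (3), the terms of $\Theta$ and $\tilde\Theta$ are $2s\beta$-smooth. They are also $\beta$-strongly convex. So $r$ successive halvings on either objective, started at $u^0$, give a point $\hat u$ with

$$\mathbb E\|\hat u-u^*\|^2\le2s\,2^{-r}\|u^0-u^*\|^2\le\frac{\|u^0-u^*\|^2}{36s^2},\tag{4}$$

where $u^*$ is the minimizer of that objective. For $k=0$ the condition number is at most $2$, so the gradient step in (V3) halves the gap. This starts the induction.

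*Step 1: If each update in (V3) halves the gap, so does VR.*

Let $b=144s$, let $i$ be the first sampled index, and let $\tilde u$ minimize $\tilde\Theta$. Replace $i$ by an independent copy $i'$ and call the new minimizer $\tilde u'$. Put $g=\mathbb E[\phi_i(\tilde u')-\phi_i(\tilde u)]$.

The average of all the $\phi_i$ is $\Theta$, and $i$ is independent of $\tilde u'$. Hence $\mathbb E\phi_i(\tilde u')=\mathbb E\Theta(\tilde u)$. Also $\mathbb E\phi_i(\tilde u)=\mathbb E\min\tilde\Theta\le\min\Theta$. Therefore $\mathbb E\Delta_\Theta(\tilde u)\le g$.

Adding the strong convexity inequalities of the two sampled objectives gives

$$\beta\|\tilde u-\tilde u'\|^2\le\tfrac1b\left[\phi_i(\tilde u')-\phi_i(\tilde u)+\phi_{i'}(\tilde u)-\phi_{i'}(\tilde u')\right].$$

Thus $\mathbb E\|\tilde u-\tilde u'\|^2\le2g/(\beta b)$. Convexity gives $g\le\mathbb E[\|\nabla\phi_i(\tilde u')\|\,\|\tilde u-\tilde u'\|]$. By Cauchy–Schwarz, $g\le\frac2{\beta b}\mathbb E\|\nabla\phi_i(\tilde u')\|^2$.

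For convex $\mathcal L$-smooth terms and fixed $u$, we have $\mathbb E_i\|\nabla\phi_i(u)\|^2\le4\mathcal L(\Delta_\Theta(u)+\Delta_\Theta(w))$ [Johnson and Zhang, 2013, proof of Theorem 1]. Taking $\mathcal L=2s\beta$ gives $g\le\frac19(\mathbb E\Delta_\Theta(\tilde u)+\Delta_\Theta(w))$. Hence $\mathbb E\Delta_\Theta(\tilde u)\le\Delta_\Theta(w)/8$.

For the returned point $\hat u$, smoothness gives $\Delta_\Theta(\hat u)\le2\Delta_\Theta(\tilde u)+2s\beta\|\hat u-\tilde u\|^2$. Strong convexity gives $\|w-\tilde u\|^2\le\frac4\beta(\Delta_\Theta(w)+\Delta_\Theta(\tilde u))$. With (4),

$$\mathbb E\Delta_\Theta(\hat u)\le\Big(\frac14+\frac1{4s}\Big)\Delta_\Theta(w)\le\frac12\Delta_\Theta(w).$$

*Step 2: If VR halves the gap, then $y=y_t$ satisfies, conditionally on the earlier iterations,*

$$\mathbb E\langle\nabla\Psi(y),v-y\rangle\ge\gamma\,\mathbb E\|\nabla\Psi(y)\|^2.\tag{5}$$

The right side involves all blocks, although only the sampled blocks move. Let $u^*$ minimize $\Theta$ and put $y^*=v+Uu^*$. Fix $j_2,\dots,j_s$ and define

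$$H(z)=\min_{u_2,\dots,u_s}\Big\{\Psi\Big(v+z+\sum_{a\ge2}U_{j_a}u_a\Big)+\frac\beta2\sum_{a\ge2}\|u_a\|^2\Big\}.$$

This function is convex. Freezing the minimizer gives an upper bound on $H$ that touches it at $z$. Therefore $H$ is differentiable and $\beta$-smooth in each block, and $\nabla H(z)$ equals $\nabla\Psi$ at the minimizing point.

Let $u^{(j)}$ be the value of $u_1^*$ when $j_1=j$. In that case $\nabla\Psi(y^*)=\nabla H(U_ju^{(j)})$ and $\nabla_jH(U_ju^{(j)})=-\beta u^{(j)}$. By (3) with one summand, for all $j$ and $j'$,

$$\|\nabla_{j'}H(U_ju^{(j)})-\nabla_{j'}H(0)\|\le\beta\|u^{(j)}\|.$$

The case $j=j'$ gives $\|\nabla_{j'}H(0)\|\le2\beta\|u^{(j')}\|$. Hence

$$\|\nabla_{j'}H(U_ju^{(j)})\|\le2\beta\|u^{(j')}\|+\beta\|u^{(j)}\|.$$

Square this, sum over $j'$, and average over $j$ and $j_2,\dots,j_s$. Since the sampled blocks are exchangeable,

$$\mathbb E\|\nabla\Psi(y^*)\|^2\le9p\beta^2\,\mathbb E\|u_1^*\|^2=\frac{9p\beta^2}s\,\mathbb E\|u^*\|^2.$$

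Now let $y=v+U\hat u$ be the computed point. By (3) and (4), $\mathbb E\|\nabla\Psi(y)-\nabla\Psi(y^*)\|^2\le\frac{p\beta^2}{36s}\mathbb E\|u^*\|^2$. As $(3+\frac16)^2\le11$,

$$\mathbb E\|\nabla\Psi(y)\|^2\le\frac{11p\beta^2}s\,\mathbb E\|u^*\|^2.\tag{6}$$

On the other hand, $\|\nabla\Theta(\hat u)\|\le2s\beta\|\hat u-u^*\|$, so

$$\begin{aligned}\langle\nabla\Psi(y),v-y\rangle&=\beta\|\hat u\|^2-\langle\nabla\Theta(\hat u),\hat u\rangle\ge\frac\beta2\|\hat u\|^2-\frac{\|\nabla\Theta(\hat u)\|^2}{2\beta}\\&\ge\frac\beta4\|u^*\|^2-\beta\Big(\frac12+2s^2\Big)\|\hat u-u^*\|^2.\end{aligned}$$

By (4), the expectation is at least $\frac\beta8\mathbb E\|u^*\|^2$. Together with (6), this proves (5).

*Step 3: Inequality (5) implies that NA halves the gap.*

Let $x^*$ minimize $\Psi$. Put $A_t=\gamma t(t+1)/2$ and $V_t=A_t\Delta_\Psi(y_t)+\frac12\|z_t-x^*\|^2$. Step (A1) says that $A_tv=A_{t-1}y_{t-1}+\gamma tz_{t-1}$. Applying convexity at $y_t$ to the points $y_{t-1}$ and $x^*$, we get

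$$V_t-V_{t-1}\le A_t\langle\nabla\Psi(y_t),y_t-v\rangle+\frac{\gamma^2t^2}2\|\nabla\Psi(y_t)\|^2.$$

By (5), the right side has nonpositive expectation. Hence $A_N\mathbb E\Delta_\Psi(y_N)\le V_0\le\Delta_\Psi(x)/\sigma$. Finally, $A_N\ge361/(176\sigma)\ge2/\sigma$. This completes the induction. □

We next measure how many jobs a graph can support. For $q\prec q'$, let $(q,q']$ be the set of nodes $q''$ with $q\prec q''\preceq q'$.

**Definition.** A chain $q_1\prec\dots\prec q_N$ is *full* if $|(q_a,q_b]|\ge\varphi(b-a)$ for all $a<b$. The *product depth* $\Lambda(G)$ is the largest number of nodes in a full chain.

**Theorem 4.2** *Under Assumptions 1–3, on every oracle graph $G$, the output $\hat x$ of Nested AASGD satisfies*

$$\mathbb E\Delta_F(\hat x)\le3\exp\Big(-\frac{\Lambda(G)}{\Gamma\sqrt\kappa}\Big)\Delta_F(\tilde x_0),\qquad\Gamma=e^{C\sqrt{\xi\ln\xi}},$$

*where $C$ is an absolute constant.*

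**Proof:** *Step 1: Total span.* Let $I_k$ be the total span of the jobs in one iteration of NA with index $k$, including nested calls. A nested call of NA has $\lceil19\sqrt2\rho\rceil\le27\rho$ iterations. Hence

$$I_0=\rho(1+r+r^2),\qquad I_k\le(1+r)\rho^{k+1}+27\rho r^2I_{k-1}.$$

By induction, $I_k\le\rho^{k+1}(30r^2)^{k+1}$. The outermost call has $N\le20\sqrt\kappa/\rho^K$ iterations. Since $r=O(\xi)$ and $K\le\sqrt{\xi/\ln\xi}$,

$$NI_K\le20\sqrt\kappa\,\rho\,(30r^2)^{K+1}=\sqrt\kappa\,e^{O(\sqrt{\xi\ln\xi})}.\tag{7}$$

*Step 2: Completing one job.* Suppose $q$ and its ancestors have completed all jobs before a job $\mathcal J$ with $b$ tasks. Suppose also that the numbers $\lceil b\omega_{q''}\rceil$, for $q''\in(q,q']$, cover $\{1,\dots,b\}$. Then $q'$ and its ancestors have completed $\mathcal J$. Indeed, either some node of $(q,q']$ already sees $\mathcal J$ completed, or all of these nodes work on $\mathcal J$ and cover its tasks.

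*Step 3: Following a full chain.* Put $\lambda=\lceil\ln(288nmI_K)\rceil=O(\xi)$. Cut a longest full chain into segments of $144\lambda I_K$ steps. There are $Y\ge\Lambda/(144\lambda I_K)-1$ whole segments.

Every outermost iteration has the same list of spans. Divide each segment according to this list, giving $144\lambda l$ steps to a job of span $l$. Consecutive intervals of a chain are disjoint. So this stretch encloses at least $144\lambda\varphi(l)$ nodes, which is $\lambda$ times the number of tasks in the job.

A given task is missed with probability at most $e^{-\lambda}$, and an iteration has at most $144nmI_K$ tasks. Thus all tasks are covered with probability at least $1/2$, independently across segments. By Step 2, each such segment completes at least one more outermost iteration.

The number $X$ of completed outermost iterations therefore dominates a $\mathrm{Binomial}(Y,1/2)$ variable. It depends only on $G$ and the tickets, so it is independent of the iterates. By Theorem 4.1, the expected relative error is at most

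$$\mathbb E\,2^{-\lfloor X/N\rfloor}\le2\Big(\frac{1+2^{-1/N}}2\Big)^Y\le2e^{-Y/(4N)}\le3\exp\Big(-\frac\Lambda{576\lambda NI_K}\Big).$$

Now apply (7). □

The next theorem shows that no algorithm can make substantially better use of the graph.

**Theorem 4.3** *Let $L_{max}\ge4\mu$ and let $G$ be any oracle graph. There is a block dimension $d_0$ with the following property. For every randomized algorithm on $G$, some instance satisfying Assumptions 1–2 has $\Delta_F(0)>0$ and*

$$\mathbb E\Delta_F(\hat x)\ge\frac1{64}\exp\Big(-C\,\xi\ln(2|G|)\frac{\Lambda(G)}{\sqrt\kappa}\Big)\Delta_F(0),$$

*where $C$ is an absolute constant.*

**Proof:** *Step 1: The instance.* Choose an integer $b=O(\ln(2|G|))$ with $|G|^316^b/b!\le1/2$. Let $D$ be the least power of two exceeding $2b\Lambda$. Put $\bar k=\lfloor\log_2\nu\rfloor$.

The *level* $k(e)$ of a position $e\in\{1,\dots,2D\}$ is the largest $k\le\bar k$ such that $2^k$ divides $e$. Put $M_e=2^{k(e)}$ and

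$$(n_e,m_e)=\begin{cases}(\min\{n,M_e^2\},\ \min\{m,M_e^2\}),&k(e)<\bar k,\\(n,m),&k(e)=\bar k.\end{cases}$$

Set $M_0=m_0=1$. For each position $e$, fix $n_e$ disjoint groups of $\lfloor n/n_e\rfloor$ components and $m_e$ disjoint groups of $\lfloor m/m_e\rfloor$ blocks.

A *letter* at position $e$ is a pair $(I,J)$ of a component group and a block group. A *word* $w$ is a sequence of letters at positions $1,\dots,|w|$, where $0\le|w|\le2D$. Let $1/\pi_e$ be the number of words of length $e$. Let $J(w)$ be the block group of the last letter of $w$, with $J(\emptyset)=\{1,\dots,m\}$.

Draw a uniformly random orthonormal family $(o_w)$ in $\mathbb R^{d_0}$. Let $v_w$ equal $o_w/\sqrt{|J(w)|}$ in each block of $J(w)$ and zero elsewhere. The $v_w$ are orthonormal. Define linear forms

$$u_w(x)=\frac{\langle v_w,x\rangle}{\sqrt{\pi_{|w|}M_{|w|}}},\qquad a_{w,I}(x)=u_w(x)-\frac1{m_e}\sum_Ju_{w(I,J)}(x)\quad(|w|=e-1),$$

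where $w(I,J)$ is $w$ with one letter appended. Put

$$R_e=\frac{64}{mL_{max}}\max\Big\{\frac{m_{e-1}}{M_{e-1}},\frac{n_e}{M_e}\Big\}.$$

For a small $\delta>0$, define

$$f_i(x)=\sum_{e=1}^{2D}\ \sum_{|w|=e-1}\ \sum_{I\ni i}\frac{n\,\pi_{e-1}}{2n_e|I|R_e}\big(|a_{w,I}(x)|-\delta\|x\|\big)_+^2+\mu\|x\|^2-u_\emptyset(x).\tag{8}$$

The sum over $I$ has at most one term. We will choose $\delta$ first and $d_0$ afterwards.

*Step 2: The assumptions hold.* First take $\delta=0$. Let $h\in\mathbb R^{d_0}$ be placed in one block, and put $\eta_e=\sum_{|w|=e}\langle o_w,h\rangle^2$. In each $a_{w,I}(h)$, at most one summand of $\sum_J$ is nonzero. We also have $|I|\ge n/(2n_e)$, $|J|\ge m/(2m_e)$ and $\pi_{e-1}=n_em_e\pi_e$. So the second derivative along $h$ of the triple sum in (8) is at most

$$\sum_e\frac8{mR_e}\Big(\frac{m_{e-1}}{M_{e-1}}\eta_{e-1}+\frac{n_e}{M_e}\eta_e\Big)\le\frac{L_{max}}8\sum_e(\eta_{e-1}+\eta_e)\le\frac{L_{max}}4\|h\|^2.$$

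For $\delta>0$, the function $\frac12(|\langle a,x\rangle|-\delta\|x\|)_+^2$ has a Lipschitz gradient. Almost everywhere, its Hessian is either zero or within $3\delta\|a\|+\delta^2$ of $aa^T$. The number of terms in (8) and the norms of the forms do not depend on $d_0$.

Hence, for small $\delta$, every $f_i$ is $\mu$-strongly convex and has block constant at most $L_{max}/4+3\mu\le L_{max}$.

*Step 3: The minimizer decays slowly along the tree.* Let $F_0$ be the objective at $\delta=0$, with minimizer $x^0$. This point lies in the span of the $v_w$. By Jensen's inequality, $u_w(x^0)=\bar u_{|w|}$ depends only on $|w|$, and $\bar u$ minimizes

$$\sum_{e=1}^{2D}\frac{(\bar u_{e-1}-\bar u_e)^2}{2R_e}+\mu\sum_{e=0}^{2D}M_e\bar u_e^2-\bar u_0.$$

Put $c_e=2\mu\sum_{t\ge e}M_t\bar u_t$ and $M=\sum_{e=0}^{2D}M_e$. The optimality conditions are $c_0=1$ and $\bar u_{e-1}=\bar u_e+R_ec_e$. Backward induction shows that all $\bar u_e$ have the same sign. Therefore $\bar u_0\ge\dots\ge\bar u_{2D}>0$, and

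$$\Delta_{F_0}(0)=\bar u_0/2=\bar u_0c_0/2\le\mu M\bar u_0^2.\tag{9}$$

Let $Z=(mL_{max}\mu)^{-1/2}$ and $Y_e=\bar u_e+Zc_{e+1}$. The recurrences give

$$Y_{e-1}\le(1+R_e/Z)(\bar u_e+Zc_e)\le(1+R_e/Z)(1+2M_e/\sqrt\kappa)\,Y_e.$$

Put $\varrho=\max\{1,n/\kappa\}$. We always have $m_e\le4M_e^2$. We have $n_e\le M_e^2$ below level $\bar k$, and $n_e\le4\varrho M_e^2$ at level $\bar k$. Hence

$$\ln(1+R_e/Z)\le\frac{256(M_{e-1}+M_e)}{\sqrt\kappa}+\mathbb I_{[k(e)=\bar k]}\ln\varrho.$$

At most $2D/2^k$ positions have level $k$. So $M\le1+2D(\bar k+1)$, and at most $4D/\nu$ positions have level $\bar k$. If $\varrho>1$, then $\nu=\sqrt\kappa$. Since $\bar u_0\le Y_0$ and $Y_{2D}=\bar u_{2D}$, we obtain

$$\ln(\bar u_0/\bar u_{2D})=O(D\xi/\sqrt\kappa).\tag{10}$$

Finally, $M_{e+D}\ge M_e$ for $1\le e\le D$. Thus $\sum_{e>D}M_e\ge M/3$.

*Step 4: What the algorithm can learn.* Fix the algorithm's randomness, and regard its output as a last query point that follows all nodes. A set of nodes *spells* $w$ if it contains a chain $q_1\prec\dots\prec q_{|w|}$ such that, for each $e$, the pair $(i,j)$ queried at $q_e$ lies in $I\times J$, where $(I,J)$ is the $e$-th letter of $w$. A set that spells a word also spells its prefixes.

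Differentiating (8) gives $\nabla_jf_i(x)=\alpha x_j+\sum_w\alpha_wo_w$. The coefficients, and the value $f_i(x)$, depend on the random family only through the numbers $\langle v_w,x\rangle$.

For a nonempty word $w$, consider the *$w$-censored run*, in which the term $\alpha_wo_w$ is deleted from every answer. Condition on all other vectors of the family. Then $o_w$ is uniform on the unit sphere of a subspace of dimension at least $d_0-\mathcal W$, where $\mathcal W$ is the number of words.

The censored run depends on $o_w$ only through $|G|+1$ adaptively chosen linear measurements. By rotation invariance, the coordinates of $o_w$ in the Gram–Schmidt basis of these measurements are distributed as fixed coordinates of a uniform unit vector. So its squared projection on their span has mean at most $(|G|+1)/(d_0-\mathcal W)$.

Put $\delta'=\delta\sqrt{\pi_{2D}}/2$. For large $d_0$, Markov's inequality and a union bound give an event $\mathcal E$ of probability at least $1/2$ on which

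$$|\langle v_w,x\rangle|\le\delta'\|x\|\tag{11}$$

for every nonempty $w$ and every query point $x$ of the $w$-censored run.

On $\mathcal E$, we prove two claims about the true run by induction along $\prec$.

(a) If the ancestors of $q$ do not spell $w$, the query point of $q$ satisfies (11).

(b) If $q$ and its ancestors do not spell $w$, the answer at $q$ has $\alpha_w=0$.

For (a), claim (b) shows that the true run and the $w$-censored run agree on all ancestors of $q$. They therefore make the same query at $q$.

For (b), suppose the term of (8) indexed by $(w,I)$ has nonzero gradient at the query point. By the choice of $\delta'$, some word occurring in $a_{w,I}$ violates (11). By (a), the ancestors of $q$ spell that word, and so they spell $w$. For the query $(i,j)$, this term contributes only to $\alpha_w$ and to $\alpha_{w(I,J)}$ with $i\in I$ and $j\in J$. The latter word is spelled by appending $q$. This proves (b).

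*Step 5: Few long words are spelled.* We claim that, for every assignment of pairs $(i,j)$ to the nodes, $G$ spells at most half of the words of length $D$.

Suppose $q_1\prec\dots\prec q_D$ spells a word. The nodes $q_{1+2ba}$, for $0\le a\le\Lambda$, are too many to form a full chain. So two of them, $q$ and $q'$, whose values of $a$ differ by some $l\ge1$, satisfy $|(q,q']|<\varphi(l)$.

Put $k=\min\{\bar k,\lfloor\log_2l\rfloor\}$, and let $A$ be the number of letters at a position of level $k$. By (2), $\varphi(l)\le16A$. The $2bl$ positions after $q$ up to $q'$ include at least $b$ positions of level $k$. Hence an interval with at most $16A$ nodes contains a chain that matches the letters at $b$ successive positions of level $k$.

Now draw the word uniformly. There are at most $|G|^3$ choices for $q$, $q'$ and the first of these positions, which determines $k$. For each choice there are at most $\binom{16A}b$ chains of $b$ nodes. Each matches with probability at most $A^{-b}$. The total probability is at most $|G|^316^b/b!\le1/2$, as claimed. By taking prefixes, the claim extends to every length above $D$.

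*Step 6: Conclusion.* Let $\Pi$ be the projection on the span of the $v_w$ whose words are not spelled by $G$. Steps 3 and 5 give

$$\|\Pi x^0\|^2\ge\frac12\sum_{e>D}M_e\bar u_e^2\ge M\bar u_{2D}^2/6.$$

On $\mathcal E$, claim (a) gives $\|\Pi\hat x\|\le\delta'\sqrt{\mathcal W}\|\hat x\|\le\delta\sqrt D\|\hat x\|$. Therefore

$$\|\Pi x^0\|\le(1+\delta\sqrt D)\|\hat x-x^0\|+\delta\sqrt D\|x^0\|.$$

We have $|F(x)-F_0(x)|=O(\delta)\|x\|^2$, uniformly in $d_0$ and in the random family. By strong convexity, the minimizer $x^*$ of $F$ tends to $x^0$ and $\Delta_F(0)$ tends to $\Delta_{F_0}(0)$ as $\delta\to0$, with the same uniformity.

For small $\delta$, (9) thus gives $0<\Delta_F(0)\le2\mu M\bar u_0^2$, and on $\mathcal E$ we have $\|\hat x-x^*\|^2\ge M\bar u_{2D}^2/8$. Hence

$$\mathbb E\frac{\Delta_F(\hat x)}{\Delta_F(0)}\ge\frac1{64}\Big(\frac{\bar u_{2D}}{\bar u_0}\Big)^2.$$

Averaging over the algorithm's randomness shows that some fixed family satisfies this bound. The theorem follows from (10) and $D=O(\Lambda\ln(2|G|))$. □

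We now apply both theorems to the graphs of Section 2.1. Put

$$W=\frac{nm\sqrt\kappa}\nu\asymp nm+\min\{m\sqrt{n\kappa},\,n\sqrt{m\kappa}\}.$$

**Corollary 4.4** *For the delay graph, let $T_*=W+\tau\sqrt\kappa$. For the cluster graph with $1\le\tau\le\min\{n,m\}^2$, let*

$$T_*=W/P+\tau^{3/4}\sqrt\kappa.$$

*In both cases, $\Lambda(G)/\sqrt\kappa\asymp T/T_*$ for all $T\ge T_*$. For such $T$, under Assumptions 1–3, Nested AASGD has expected relative error at most $3\exp(-cT/(\Gamma T_*))$. If $L_{max}\ge4\mu$ and the dimension is large enough, every algorithm has worst-case expected relative error at least $\frac1{64}\exp(-C\xi\ln(2|G|)\,T/T_*)$. The constants $c,C>0$ are absolute.*

**Proof:** Put $H=T_*/\sqrt\kappa\ge1$. We have $\varphi(l)\le l\,nm/\nu$ for all $l$. This is clear for $l\ge\nu$. For $l<\nu$ it follows from $\varphi(l)\le\min\{n,m\}l^2$ and $\nu^2\le\max\{n,m\}$.

To bound $\Lambda$ from below, take nodes at spacing $h=\lceil3H\rceil$. In the cluster, take them all on one worker. Consider $l$ steps of this chain.

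- In the delay graph, they enclose at least $lh-2\tau\ge\varphi(l)$ nodes.
- In the cluster with $l^4<\tau$, they enclose at least $lh\ge l^4=\varphi(l)$ nodes.
- In the cluster with $l^4\ge\tau$, we have $lh\ge3\tau+3\varphi(l)/P$. They enclose at least $P(lh-2\tau-1)\ge\varphi(l)$ nodes.

The chain is full, so $\Lambda\ge T/(4H)$.

Conversely, if every interval with at least $\varphi(l)$ nodes lasts at least $t$ time units, then $\Lambda\le l(T/t+1)$. In the delay graph, this applies to $(l,t)=(\lceil\nu\rceil,nm)$ and to $(1,\tau+1)$. In the cluster, it applies to $(\lceil\nu\rceil,nm/P)$ and to $(\lceil\tau^{1/4}\rceil,\tau)$. The last pair is valid because $\varphi(l)\ge\tau$ and an interval shorter than $\tau$ lies on one worker.

In each case $l\le2\sqrt\kappa\le2T/H$. Choosing the pair that corresponds to the larger term of $H$ gives $\Lambda\le6T/H$. □

**Remarks:** The following comparisons use the conditions of Corollary 4.4 and ignore $\Gamma$ and logarithmic factors.

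(1) The delay graph with $\tau=0$ is a single machine. Its optimal cost $W$ is the smaller of the costs of Katyusha and accelerated coordinate descent. The gains of VR and SC do not multiply there.

(2) An execution with delays at most $\tau$ contains all relations of the delay graph, and adding relations cannot decrease $\Lambda$. So in the model of [Meng et al., 2016], where $\tau$ is proportional to the number of workers, the speedup is linear up to $\tau\asymp nm/\nu$. With constant delays it saturates at that point.

(3) On a cluster the two kinds of sampling are complementary. Let $1\le\tau\le\min\{n,m\}$. Consider any method that uses partial gradients only through complete rows $\nabla f_i(x)$ or complete columns $\nabla_jF(x)$.

A worker cannot use such a vector until $\tau$ time units after its first query, because it must either make at least $\min\{n,m\}$ queries itself or wait for a message. Group the vectors by starting time into windows of length $\tau$. The method then becomes an algorithm on a graph with $\lceil T/\tau\rceil$ layers of $PT$ nodes each. That graph has $\Lambda\le\lceil T/\tau\rceil$.

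By Theorem 4.3, such a method needs time $\tau\sqrt\kappa$ per digit. For $n=m=\tau$ and $P\ge n^{3/4}$ this is $n\sqrt\kappa$, whereas Nested AASGD needs $n^{3/4}\sqrt\kappa$.

## 5 Conclusions

For block-smooth strongly convex finite sums with shared data and $L_{max}\ge4\mu$, the product depth determines the dimension-free minimax rate on every oblivious schedule, up to a factor $(nm)^{o(1)}\log|G|$ in the exponent. A single nested combination of VR, SC and NA attains it. The benefit of sampling both data and coordinates appears in tolerance to latency, where it can be polynomial.

Several questions remain. The factor $\Gamma$ is large at practical sizes, and we report no experiments. We do not know whether $\Gamma$ can be made polylogarithmic. The hard instance has up to exponentially many variables, so better rates may exist in moderate dimension. Sparse data, or a global smoothness constant below $mL_{max}$, define smaller classes that Theorem 4.3 does not address. Limits on bandwidth are also outside our model.
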